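\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\Sinf}{\mathcal{S}_\infty}
\newcommand{\bits}{\mathrm{bits}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\val}[1]{\langle #1\rangle}

\begin{document}

\title{Disjoint Fractional Permissions with Polynomial-Time Constraint Solving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Linear constraints over rational permissions can be solved in polynomial time, but rationals break the disjointness property of separation logic. Tree shares restore disjointness, and their constraints are NP-hard. We show that disjointness does not force this cost. For every fixed $k\ge2$ we construct a disjoint share model that contains the Boolean algebra of tree shares, satisfies the same universal Boolean sentences in at most $k$ variables, and has an associative, cancellative, left-distributive multiplication. In this model, satisfiability of conjunctions of equations and negated equations over addition, the Boolean operators and right multiplication by tree constants is decidable in polynomial time. Union and intersection are partial in the model, and its multiplication differs from that of tree shares. We prove that, under our axioms and unless $\mathsf{P}=\mathsf{NP}$, both changes are necessary and left multiplication by constants cannot be added to the language.
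\end{abstract}

\section{Introduction}
\label{sec:intro}

Concurrent program logics let several threads hold parts of one resource by attaching a \emph{share} to it. A verifier must then solve constraints over shares, both to check entailments and to infer the shares that a proof needs. With Boyland's rational shares~\cite{boyland}, sums and constant multiples give linear constraints, so linear programming applies~\cite{terauchi}. The drawback is that a rational can be added to itself. Separation logic thereby loses its \emph{disjointness} property, and a predicate meant to describe trees also describes dags~\cite{bornat,parkinson}.

The tree shares of Dockins \emph{et al.}~\cite{dockins} are disjoint. They also have a multiplication $\bowtie$, which Le and Hobor use to scale whole predicates~\cite{lehobor}, and they have dedicated solvers~\cite{lgh,certified}. Le, Hobor and Lin~\cite{lhl16,lhl} analysed what it costs to reason about them:
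\begin{itemize}
\item the existential theory of the Boolean operators is $\mathsf{NP}$-complete, with arbitrary tree constants;
\item after adding right multiplication by constants, the first-order theory is decidable but nonelementary, and their upper bound for the existential theory is exponential time; and
\item with unrestricted multiplication, the first-order theory is undecidable.
\end{itemize}
These are facts about one model, whereas a program logic needs only certain laws of that model. Later work has changed the logic so that rationals can be kept~\cite{brotherston,dardinier}. We ask whether one can change the model instead. Must every disjoint share model be intractable?

\medskip
\noindent\textbf{Contributions.} We show that the answer is no, even when addition is combined with right multiplication by constants.
\begin{itemize}
\item[\S\ref{sec:const}] A product of tree shares can be exponentially larger than its factors. We give a Boolean algebra of constants with a different multiplication, under which sizes add.
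\item[\S\ref{sec:model}] For each $k\ge2$ we extend it to a disjoint share model $\Sk$ with a total multiplication. Union and intersection are partial, but every universal Boolean law of tree shares in at most $k$ variables remains true.
\item[\S\ref{sec:solve}] We prove our main result: over $\Sk$, conjunctions of equations and negated equations built from addition, the Boolean operators and right multiplication by tree constants are decidable in time $n^{O(k)}$. Thus any finite set of universal Boolean laws of tree shares holds in a tractable disjoint model.
\item[\S\ref{sec:causes}] We identify what does cause hardness. In every model of our axioms, the cross-split property gives $\mathsf{NP}$-hardness. Keeping $\bowtie$ on the tree constants gives $\mathsf{coNP}$-hardness, as does allowing left multiplication by constants. For logics that need cross-split, we give a model whose combined existential theory is $\mathsf{NP}$-complete.
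\end{itemize}
In \S\ref{sec:prelim} we fix the axioms and the constraint language and discuss related work. In \S\ref{sec:conclude} we list what remains open.

\section{Preliminaries}
\label{sec:prelim}

We begin with a standard algebraic tool (\S\ref{sub:alg}) and then turn to shares (\S\ref{sub:shares}--\S\ref{sub:previous}).

\subsection{Algebraic preliminaries}
\label{sub:alg}

We treat a Boolean algebra as a ring over the two-element field $\F$, so $a+b$ is symmetric difference and $ab$ is intersection. Vector spaces and tensor products are over $\F$. Polynomials are multilinear, that is, they are multiplied subject to $x^2=x$.

Fix a degree $d$, and let $F$ be a set of polynomials over $\F$ of degree at most $d$ in $N$ variables. Its \emph{closure} $\cl(F)$ is the least vector space that includes $F$ and contains $xP$ whenever $x$ is a variable and $P\in\cl(F)$ has degree less than $d$. This is derivability in the degree-$d$ polynomial calculus.

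\begin{proposition}[\cite{cei}]\label{prop:cei}
A basis of $\cl(F)$ can be computed in time polynomial in $(N+1)^d$ and $|F|$.
\end{proposition}
Indeed, one repeatedly finds a basis for the members of degree less than $d$ by Gaussian elimination and multiplies it by all variables. The dimension can grow at most $(N+1)^d$ times.

\subsection{Overview of share algebras}
\label{sub:shares}

The set $\T$ of tree shares is generated from the leaves $\circ$ and $\bullet$ by pairing $(\tau_1,\tau_2)$, subject to the folding rules $(\circ,\circ)=\circ$ and $(\bullet,\bullet)=\bullet$. Leafwise operations make $\T$ a countable atomless Boolean algebra, and $\oplus$ is the union of disjoint trees. The product $\tau_1\bowtie\tau_2$ substitutes $\tau_2$ for the black leaves of the fully folded $\tau_1$. Under $\bowtie$, the trees other than $\circ$ form a free monoid on a countably infinite set of generators~\cite{lhl16}.

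The following definition collects laws of $\oplus$ and $\bowtie$; compare~\cite{dockins,lehobor}. In these laws, each side of an equation is defined exactly when the other is.

\begin{definition}\label{def:share}
A \emph{share algebra} is a set with elements $\circ,\bullet,L,R$, a partial operation $\oplus$ and a total operation $\odot$, such that:
\begin{itemize}
\item[\emph{(A1)}] $\oplus$ is commutative, associative and cancellative with unit $\circ$, and each $a$ has a complement $\bar a$ with $a\oplus\bar a=\bullet$;
\item[\emph{(A2)}] $a\oplus a$ is defined only for $a=\circ$ (disjointness);
\item[\emph{(A3)}] if $a\oplus b$, $b\oplus c$ and $a\oplus c$ are defined, so is $a\oplus b\oplus c$;
\item[\emph{(A4)}] $L\oplus R=\bullet$ and $L,R\ne\circ$;
\item[\emph{(M1)}] $\odot$ is associative, with unit $\bullet$ and zero $\circ$;
\item[\emph{(M2)}] a factor other than $\circ$ can be cancelled on either side;
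\item[\emph{(M3)}] $a\odot(b\oplus c)=(a\odot b)\oplus(a\odot c)$ for $a\ne\circ$.
\end{itemize}
It has \emph{cross-split} if $a\oplus b=c\oplus d$ implies that $a=p\oplus q$, $b=r\oplus s$, $c=p\oplus r$ and $d=q\oplus s$ for some $p,q,r,s$.
\end{definition}

Tree shares form a share algebra with cross-split, where $L=(\bullet,\circ)$ and $R=(\circ,\bullet)$. In any share algebra, each $a\neq\circ$ splits into the nonempty parts $a\odot L$ and $a\odot R$.

Write $a\perp b$ if $a\oplus b$ is defined, and $a\sqsubseteq b$ if $a\oplus c=b$ for some $c$. By (A1), the relation $\sqsubseteq$ is transitive, $a\sqsubseteq b$ is equivalent to $a\perp\bar b$, and $a\sqsubseteq b\perp c$ implies $a\perp c$. By (A2), if $b\perp c$ then only $\circ$ lies below both. In particular, only $\circ$ lies below $\circ$.

Every tree names an element of every share algebra, by the rule
\begin{equation}\label{eq:tree}
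(\tau_1,\tau_2)~\mapsto~(L\odot\tau_1)\oplus(R\odot\tau_2).
\end{equation}
The sum is defined because its summands lie below $L$ and $R$, and the rule respects folding. By induction on trees, it preserves $\oplus$ and sends no tree other than $\circ$ to $\circ$. We use the same symbol for a tree and the element it names.

\subsection{Share constraints in program verification}
\label{sub:lang}

We use the combined language of~\cite{lhl}, except that $\sqcap$ and $\sqcup$, like $\oplus$, are read as ternary relations. With $x$ a variable and $\tau\in\T$, the \emph{terms} and \emph{equations} are
\begin{align*}
s,t,u&~::=~x~\mid~\tau~\mid~\bar t~\mid~s+t~\mid~t\odot\tau,\\
E&~::=~s=t~\mid~s\oplus t=u~\mid~s\sqcap t=u~\mid~s\sqcup t=u.
\end{align*}
A \emph{constraint} is a conjunction of equations and negated equations. A formula is \emph{Boolean} if it does not mention $\odot$. Tree constants are written out in full.

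Inferring shares amounts to satisfying a constraint. A constraint $\Gamma$ entails a disjunction of literals when $\Gamma$ and their negations are jointly unsatisfiable, so entailments with a quantifier-free conclusion in conjunctive normal form reduce to the same problem. The splitting law $\pi=(\pi\odot L)\oplus(\pi\odot R)$, which motivates the combined language in~\cite{lhl}, is an example. Conclusions such as $\exists z.\,x\oplus z=y$ and $\exists z.\,x\oplus y=z$ are covered too, because the only possible witness is the term $x+y$. We do not treat arbitrary existential conclusions.

\subsection{Previous results on related structures}
\label{sub:previous}

Besides the bounds quoted in \S\ref{sec:intro}, we borrow two ideas from Le, Hobor and Lin. One is to factor shares into primes~\cite{lhl16}. The other is to remove constants by splitting a formula along the atoms that they generate, as in the flattening algorithm of~\cite{lhl}.

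Structures satisfying (A1)--(A3) are known in quantum logic as orthomodular posets; see \emph{e.g.}~\cite{wilce}. Matou\v{s}ek and Pt\'ak studied such posets with a symmetric difference~\cite{mp}, and Dawar and Shah study propositional satisfiability over classes of partial Boolean algebras~\cite{dawarshah}. Hirsch and McLean~\cite{hirsch} proved that algebras of sets under disjoint union have no finite axiomatization, whereas they have one once intersection is added. Our results are a computational counterpart of that contrast.

The idea of enlarging a hard structure to an infinite tractable one is familiar from promise constraint satisfaction~\cite{bg,barto}. Here the larger structure must be a share algebra. By (M2) and (M3), it must therefore contain a copy of itself below each nonempty element, and by (M1) these copies must compose correctly. We know of no earlier disjoint, infinitely splittable share model with a polynomial-time solver.

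\section{The algebra of constants $\I$}
\label{sec:const}

The $n$-th $\bowtie$-power of the tree $(L,L)$ has $2^n$ black leaves, and a constraint of size $O(n)$ defines it. A polynomial-time solver cannot write down such values. In this section we define a multiplication whose products stay small.

Let $\I$ be the set of natural numbers, with $+$ read as bitwise exclusive or. It is a vector space with basis $[i]=2^i$. Let $\bits(v)$ be the set of positions of the ones in $v$. Each position is again a number, smaller than $v$, as in Ackermann's coding of finite sets~\cite{ackermann}.

Arrange the positions in a tree with root $0$, where the parent of $i\ge1$ is $\nu(i)=\min\bits(i)$. Write $j\preceq i$ if $j$ is $i$ or an ancestor of $i$. Identify $[i]$ with the set $\{n: i\preceq n\}$. These sets are linearly independent under symmetric difference, and any two are nested or disjoint. So $\I$ becomes a Boolean algebra with unit $[0]=1$, in which
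\[
[i][j]=\begin{cases}[\max(i,j)]&\text{if $i\preceq j$ or $j\preceq i$,}\\ 0&\text{otherwise.}\end{cases}
\]
For $x\ne0$, define $x*v$ by recursion on $v$ as the linear map with
\[
x*1=x,\qquad x*[i]=[x*i]\quad(i\ge1).
\]

A finite set $K$ of positions is \emph{closed} if $0\in K$ and $\bits(i)\subseteq K$ for all $i\in K$. The span $\I(K)$ of $\{[i]:i\in K\}$ is then a subalgebra. It has one atom for each $i\in K$, and this atom lies below $[j]$, for $j\in K$, exactly when $j\preceq i$. Let $H(v)$ be the least closed set that includes $\bits(v)$, and let $\len(v)$ be the number of its nonzero members. Lengths are added as ordinary integers.

\begin{lemma}\label{lm:const}
Let $x,z,w\in\I$ be nonzero, and let $K,K'$ be closed.
\begin{enumerate}
\item The linear map $v\mapsto x*v$ is injective and preserves intersections.
\item $(\I\setminus\{0\},*)$ is a free monoid with unit $1$, and $\len(z*w)=\len(z)+\len(w)$.
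\item If $z*w\in\I(K)$, then $w=1$ or $z\in K$. In both cases $z\in\I(K)$.
\item If $z\in\I(K)$, then $K''=K\cup\{z*i: i\in K',\,i\ge1\}$ is closed, and $z*u\in\I(K'')$ for all $u\in\I(K')$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $v\mapsto x*v$ is strictly increasing and that
\begin{equation}\label{eq:bits}
\bits(x*v)=\{x*i: i\in\bits(v),\,i\ge1\}\cup
\begin{cases}\bits(x)&\text{if $v$ is odd,}\\ \emptyset&\text{otherwise.}\end{cases}
\end{equation}
Suppose the map is strictly increasing on $\{0,\dots,m\}$, as it is for $m=1$. The positions $x*1<\dots<x*m$ are at least $x$, while the bits of $x$ are less than $x$. So nothing cancels, and \eqref{eq:bits} holds for all $v<2^{m+1}$. Numbers are compared at the highest bit where they differ, so the map is strictly increasing on this larger range. The claim follows by induction.

By \eqref{eq:bits}, the parent of $x*i$ is $x*\nu(i)$ if $\nu(i)\ge1$, and it is $\nu(x)$ if $\nu(i)=0$. Hence the path from $x*i$ to the root consists of the positions $x*j$ with $0\ne j\preceq i$, followed by the path from $\nu(x)$. It follows that $x*j\preceq x*i$ iff $j\preceq i$, for $i,j\ge1$. It also follows that $\nu(x)$ is the only bit of $x$ comparable with $x*i$, so $x\,[x*i]=[x*i]$. Together with $xx=x$, this shows that intersections of basis elements are preserved. This proves claim~1.

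The identities $1*v=v$ and $x*(y*v)=(x*y)*v$ follow by induction on $v$. So does, by \eqref{eq:bits},
\begin{equation}\label{eq:hull}
H(x*v)=H(x)\cup\{x*i: i\in H(v),\,i\ge1\}\qquad(v\ne0).
\end{equation}
All members of $H(x)$ are less than $x$, so the union is disjoint and lengths add. If $w\ge2$, the least nonzero member of $H(w)$ has only the bit $0$, so it equals $1$. By \eqref{eq:hull} we then have $z\in H(z*w)$, which gives claim~3. Claim~4 is immediate from \eqref{eq:bits}.

It remains to prove freeness. Call $q\ge2$ \emph{prime} if it is not a $*$-product of two numbers $\ge2$. The only nonzero element of length zero is $1$, so every nonzero element is a product of primes. Suppose $q*v=q'*w$, where $q\le q'$ are prime and $v,w\ne0$. If $w=1$, then $q'=q*v$. Otherwise $q'\in H(q'*w)=H(q*v)$ and $q'\notin H(q)$, so \eqref{eq:hull} gives $q'=q*i$ for some $i\geq1$. In both cases primality gives $q=q'$, and then $v=w$ by claim~1. So factorizations are unique. \qed
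\end{proof}

Put $L=2$ and $R=3$. These elements are complementary, so by Lemma~\ref{lm:const}.1 the map $(a,b)\mapsto L*a+R*b$ embeds the Boolean algebra $\I\times\I$ into $\I$. Hence rule~\eqref{eq:tree} embeds the Boolean algebra $\T$ into $\I$, and we regard it as a subalgebra. Since $\len((\tau_1,\tau_2))\le\len(\tau_1)+\len(\tau_2)+2$, the length of a tree is linear in its size.

\begin{example}
We have $L*L=4$, $L*R=6$ and $R*L=8$, so the tree $(L,L)$ is the number $12$. The product $12*L=[12]$ lies below $L*L=[2]$, because $\nu(12)=2$. Thus $*$ cuts a piece out of one black leaf, where $\bowtie$ would halve both.
\end{example}

The numbers involved are huge, and we never write them in binary. A closed set $K$ is stored as a directed acyclic graph with an edge from each position to each of its bits, and an element of $\I(K)$ is stored as a set of vertices. Working from the leaves upward, we can merge equal vertices and sort the rest in polynomial time, which also gives $\nu$ and $\preceq$. By \eqref{eq:bits}, we obtain $z*w$ by copying the graph of $w$ and replacing the bit $0$ everywhere by the bits of $z$. Finally, given nonzero $v\in\I(K)$ and $w$, we can search for $z$ with $v=z*w$ in polynomial time: by Lemma~\ref{lm:const}.3, the only candidates are $v$ and the members of $K$.

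\section{Construction of the share structure $\Sk$}
\label{sec:model}

In this section we build the model and establish its laws.

\begin{theorem}\label{thm:model}
For every $k\ge2$ there is a countable share algebra $\Sk$, with an interpretation of the language of \S\ref{sub:lang}, such that:
\begin{enumerate}
\item $\T$ is a substructure of $\Sk$ for the Boolean part of the language;
\item a universal Boolean sentence with at most $k$ variables and arbitrary tree constants holds in $\Sk$ iff it holds in $\T$;
\item the monoid $(\Sk,\odot)$ is isomorphic to $(\T,\bowtie)$.
\end{enumerate}
\end{theorem}

Fix $d=k+1$. Shares will be the degree-one elements of a Boolean ring in which products are available only up to degree $d$. The product of two shares then always has a value, which tells us whether they are disjoint, but this value need not be a share.

\subsection{Truncated Boolean rings}

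\begin{definition}
A \emph{$d$-ring} $A$ is a chain of vector spaces $A^1\subseteq\dots\subseteq A^d$ with a nonzero element $1\in A^1$ and a bilinear product $A^1\times A^{d-1}\to A^d$. The product maps $A^1\times A^i$ into $A^{i+1}$, and for $a,b\in A^1$, $u\in A^{d-2}$ and $v\in A^{d-1}$ it satisfies
\[
a1=a,\qquad 1v=v,\qquad a(bu)=b(au),\qquad a(au)=au.
\]
An \emph{embedding} $A\to B$ is an injective linear map $A^d\to B^d$ that sends each $A^i$ into $B^i$ and preserves products. It need not preserve $1$.
\end{definition}

Taking $u=1$ gives $ab=ba$ and $aa=a$. If $\alpha$ assigns elements of $A^1$ to variables, then every polynomial $P$ of degree at most $d$ has a well-defined value $P(\alpha)\in A^d$, and
\begin{equation}\label{eq:eval}
(xP)(\alpha)=\alpha(x)\,P(\alpha)\qquad\text{whenever }\deg P<d.
\end{equation}
We use three kinds of $d$-rings.

\emph{Boolean algebras.} A nontrivial Boolean algebra is a $d$-ring with all levels equal.

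\emph{Quotients.} Suppose $1\notin\cl(F)$, and let $Q^i$ consist of the classes modulo $\cl(F)$ of polynomials of degree at most $i$. The product is well defined. Indeed, let $\deg\ell\le1$ and $\deg P<d$. If $P\in\cl(F)$, then $\ell P\in\cl(F)$ directly. If $\ell\in\cl(F)$, we multiply $\ell$ by each monomial of $P$, one variable at a time.

\emph{Tensor products.} Put $(A\otimes B)^i=A^i\otimes B^i$ and $(a\otimes b)(u\otimes v)=au\otimes bv$. The first three identities are multilinear. The last holds for pure tensors and passes to sums, since the cross terms cancel in characteristic two. We identify $A$ with $A\otimes1$. An infinite tensor product is the union of the finite ones under these identifications.

We need two facts of linear algebra.
\begin{itemize}
\item[(T1)] Let the $p_i\in A$ be linearly independent. Then $\sum_i p_i\otimes u_i$ is zero only if all $u_i$ are zero, and it lies in $A\otimes1$ only if all $u_i$ lie in $\{0,1\}$.
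\item[(T2)] Inside $A\otimes U\otimes U'$, the intersection of $A\otimes U$ and $A\otimes U'$ is $A$.
\end{itemize}

In a $d$-ring of the form $\I\otimes T$, the elements of $\I$ act on the first factor. This action preserves each level and commutes with products. So we can also evaluate polynomials with coefficients in $\I$. Coefficients do not count towards the degree, and \eqref{eq:eval} still holds.

\subsection{Reduced systems}

We next describe the data on which the solver works. A block will record the multiples $x\odot v$ of one share $x$, for all $v$ in a finite algebra of constants.

\begin{definition}
A \emph{system} $\Sigma$ consists of finitely many variables, a finite list of \emph{blocks}, and a finite set $F$ of polynomials of degree at most two. A block $b$ has a closed set $K_b$ and assigns a polynomial $b(v)$, linearly, to each $v\in\I(K_b)$.
\begin{itemize}
\item There is one \emph{constant block} $o$, with $o(v)=v$. The coefficients of $F$ lie in $D=\I(K_o)$.
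\item For any other block $b$, each $b([i])$ is a variable, and $F$ contains $b(u)b(v)+b(uv)$ for all basis elements $u,v$ of $\I(K_b)$.
\end{itemize}
\end{definition}

A \emph{polynomial of $\Sigma$} is a polynomial in its variables, of degree at most $d$, with coefficients in $D$. For an atom $e$ of $D$, let $P|_e$ be obtained from $P$ by replacing each coefficient by $1$ if it lies above $e$ and by $0$ otherwise. Define
\[
P\equiv P'\quad\text{iff}\quad (P+P')|_e\in\cl(F|_e)\text{ for every atom $e$ of $D$.}
\]
The system is \emph{reduced} if $b(v)\not\equiv0$ for every block $b$ and nonzero $v$, and $b(v)\not\equiv c(w)$ for all distinct blocks $b,c$ and nonzero $v,w$.

Given a $d$-ring $A=\I\otimes T$ and an operation $\odot$ on $A^1$, a \emph{solution} of $\Sigma$ is an assignment in $A^1$ under which $F$ vanishes and $b(v)=b(1)\odot v$ for every block $b$ and every $v\in\I(K_b)$. The next lemma says that a single choice of $A$ and $\odot$ solves all reduced systems.

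\begin{lemma}\label{lm:main}
There are a countable $d$-ring $A=\I\otimes T$ and an operation $\odot$ on $A^1$ such that:
\begin{enumerate}
\item $0\odot y=0$, and for $x\ne0$ the map $y\mapsto x\odot y$ extends to an embedding $A\to A$;
\item $(A^1\setminus\{0\},\odot)$ is a free monoid of infinite rank with unit $1$, it extends $(\I\setminus\{0\},*)$, and all factors of a nonzero element of $\I$ lie in $\I$;
\item every reduced system $\Sigma$ has a solution under which a polynomial $P$ of $\Sigma$ vanishes iff $P\equiv0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm:model}.}
The carrier of $\Sk$ is $A^1$, with $\circ=0$, $\bullet=1$ and $\bar a=1+a$, and with $L,R\in\I$ as in \S\ref{sec:const}. Define
\begin{equation}\label{eq:rel}
\begin{aligned}
a\sqcap b=c&\quad\text{iff}\quad ab+c=0,\\
a\sqcup b=c&\quad\text{iff}\quad a+b+ab+c=0,\\
a\oplus b=c&\quad\text{iff}\quad ab=0\text{ and }a+b+c=0.
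\end{aligned}
\end{equation}
For associativity of $\oplus$, suppose $ab=0$ and $(a+b)c=0$. As $d\ge3$, we may multiply the second equation by $a$:
\[
0=a(ac)+a(bc)=ac+c(ab)=ac.
\]
Hence $bc=0$ and $a(b+c)=0$. The rest of (A1)--(A4) follows from bilinearity and $aa=a$. Claims 1 and 2 of Lemma~\ref{lm:main} give (M1)--(M3). They also give part~3 of the theorem, since both monoids are free of countably infinite rank with a zero adjoined. Part~1 holds because $\T\subseteq\I\subseteq A^1$.

For part~2, a universal sentence true in $\Sk$ is true in the substructure $\T$. Conversely, suppose it fails in $\Sk$ under an assignment $\alpha$ to $x_1,\dots,x_k$. Let $D\subseteq\T$ be the finite algebra generated by its constants. Every polynomial in $x_1,\dots,x_k$ over $D$ has degree at most $k<d$. By \eqref{eq:eval}, those that vanish under $\alpha$ form an ideal, and this ideal contains no nonzero element of $D$. The quotient is therefore a finite Boolean algebra extending $D$. Since $\T$ is atomless, the quotient embeds into $\T$ by a map that fixes $D$. By \eqref{eq:rel}, the images of $x_1,\dots,x_k$ satisfy the same Boolean equations over $D$ as $\alpha$ does. So the sentence fails in $\T$. \qed

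\subsection{The multiplication}

To prove Lemma~\ref{lm:main} we construct embeddings $\lambda_j:A\to A$, one for each generator of the free monoid. We build a chain of countable $d$-rings
\[
A_{-1}=\I,\qquad A_n=A_{n-1}\otimes T_n\quad(n\ge0).
\]
A \emph{partial scaling} of $A_n$ is an embedding $\lambda:B\to A_n$, where $B$ is either $A_{n-1}$ or a finite subalgebra of $\I$. Its \emph{range} is $\lambda(B^1\setminus\{0\})$. Any partial scaling can be extended so that all its new values are new elements:

\begin{lemma}\label{lm:extend}
For every partial scaling $\lambda:B\to A_n$ there are a countable $d$-ring $U$ and an embedding $\lambda':A_n\to A_n\otimes U$ extending $\lambda$, such that $a\in A_n^1$ and $\lambda'(a)\in A_n^1$ imply $a\in B^1$.
\end{lemma}

\begin{proof}
If $B=A_{n-1}$, let $U$ be a copy of $T_n$ and put $\lambda'(p\otimes t)=\lambda(p)\otimes t$. This is an embedding that extends $\lambda$. Write $a\in A_n^1$ as $\sum_ip_i\otimes t_i$ with the $p_i\in B^1$ independent. The $\lambda(p_i)$ are independent too. If $\lambda'(a)\in A_n^1$, then all $t_i\in\{0,1\}$ by (T1), so $a\in B^1$.

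Now let $B$ be a finite subalgebra of $\I$. For each atom $e$ of $B$, let $U_e$ be a copy of $eA_n$, which is a $d$-ring with unit $e$. Put $U=\bigotimes_eU_e$ and
\[
\lambda'(a)=\sum_e\lambda(e)\otimes ea,
\]
where $ea$ is placed in the factor $U_e$. This map extends $\lambda$. The $\lambda(e)$ are pairwise disjoint idempotents in $A_n^1$, so $\lambda'$ preserves levels and products. They are also independent, so $\lambda'$ is injective by (T1). If $\lambda'(a)\in A_n^1$, then (T1) gives $ea\in\{0,e\}$ for every $e$, and so $a=\sum_eea\in B$. \qed
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lm:main}.}
Call a family of partial scalings of $A_n$ \emph{separated} if their ranges are pairwise disjoint and omit $1$. Call it \emph{complete} if the ranges partition $A_n^1\setminus\{0,1\}$. Any separated family can be completed: for each uncovered $p$, add the embedding $\{0,1\}\to A_n$ with $1\mapsto p$. We construct a countable complete family at every stage.

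\emph{The first stage.} Draw variables from a fixed countable supply, so that there are countably many reduced systems. Let $\Sigma$ be one of them and let $e$ be an atom of its algebra $D$. Since $o(e)\not\equiv0$, we have $1\notin\cl(F|_e)$, and the quotient $d$-ring $Q_{\Sigma,e}$ exists. Let $T_0$ be the tensor product of all the $Q_{\Sigma,e}$. For a polynomial $P$ of $\Sigma$, put
\[
\val{P}_\Sigma=\sum_e e\otimes(P|_e)\ \in A_0,
\]
where $P|_e$ is read in the factor $Q_{\Sigma,e}$. The atoms $e$ are disjoint and sum to $1$, so $\val{P}_\Sigma$ is the value of $P$ under the assignment $\alpha_\Sigma:x\mapsto\val{x}_\Sigma$. By (T1), this value is zero iff $P\equiv0$.

We start with two kinds of partial scalings of $A_0$:
\begin{itemize}
\item for each prime $q$ of $\I$, the map $\lambda_q(v)=q*v$ on $\I$;
\item for each block $b\ne o$ of each reduced $\Sigma$, the map $\lambda_{\Sigma,b}(v)=\val{b(v)}_\Sigma$ on $\I(K_b)$.
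\end{itemize}
A map of the second kind is injective because $\Sigma$ is reduced. It preserves products because $F$ contains the polynomials $b(u)b(v)+b(uv)$.

This family is separated. By Lemma~\ref{lm:const}.2, the ranges of the first kind partition $\I\setminus\{0,1\}$. If $\val{b(v)}_\Sigma$ lies in $\I$, then by (T1) each $b(v)|_e$ is $0$ or $1$ in $Q_{\Sigma,e}$. Then $b(v)\equiv o(w)$ for some $w\in D$, which is impossible for $v\neq0$ in a reduced system. So the ranges of the second kind avoid $\I$. Two of them from the same system are disjoint because it is reduced. Two from different systems could meet only inside $\I$, by (T2), so they are disjoint as well. We now complete the family.

\emph{Later stages.} Given a complete family $(\lambda_j)$ for $A_n$, apply Lemma~\ref{lm:extend} to each member, and let $T_{n+1}$ be the tensor product of the resulting $d$-rings $U_j$. The extensions $\lambda_j'$ are partial scalings of $A_{n+1}$. By (T2), an element in the ranges of two of them lies in $A_n^1$. By Lemma~\ref{lm:extend} it then lies in both old ranges, which is impossible. For the same reason $1$ lies in no new range. So the extended family is separated, and we complete it.

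\emph{The limit.} Let $A=\bigcup_nA_n$. Each scaling is extended at all stages after its introduction, so it becomes an embedding $\lambda_j:A\to A$. The sets $\lambda_j(A^1\setminus\{0\})$ partition $A^1\setminus\{0,1\}$.

Every nonzero $x\in A^1$ can be written as
\[
x=\lambda_{j_1}\cdots\lambda_{j_m}(1)\qquad(m\ge0).
\]
For $x\in\I$ this is its prime factorization. Any $x\in A_n^1\setminus\{0,1\}$ is $\lambda_j(y)$ for some nonzero $y\in A_{n-1}^1$, so the general case follows by induction on $n$. The word $j_1\cdots j_m$ is unique, since the $\lambda_j$ are injective and their ranges are disjoint and omit $1$. Define
\[
x\odot y=\lambda_{j_1}\cdots\lambda_{j_m}(y),\qquad 0\odot y=0.
\]
Claim~1 is now clear. On nonzero elements, $\odot$ is concatenation of words. It extends $*$, and the nonzero elements of $\I$ are exactly the words whose letters are primes of $\I$, so their factors lie in $\I$. There are infinitely many letters, because a system with $F=\{0\}$ and any number of blocks, all with $K_b=\{0\}$ and with distinct variables, is reduced. This proves claim~2.

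For claim~3, take $\alpha_\Sigma$. We have seen that $P$ vanishes under it iff $P\equiv0$, and in particular $F$ vanishes. For a block $b\ne o$, the value of $b(1)$ is $\lambda_{\Sigma,b}(1)$. Hence $b(1)\odot v$ has the value $\lambda_{\Sigma,b}(v)$, which is the value of $b(v)$. The condition for $o$ reads $v=1\odot v$. \qed

\section{Complexity of the combined structure $\Sk$}
\label{sec:solve}

We can now prove the main result.

\begin{theorem}\label{thm:ptime}
Satisfiability in $\Sk$ of a constraint of size $n$ is decidable in deterministic time $n^{O(k)}$. For each fixed $k\ge2$ the problem is $\mathsf{P}$-complete.
\end{theorem}

With the reduction in \S\ref{sub:lang} and Theorem~\ref{thm:model}.2, this gives:

\begin{corollary}
Every finite set of universal Boolean sentences true of tree shares holds in a share algebra for which two problems are in $\mathsf{P}$: whether a constraint is satisfiable, and whether it entails a quantifier-free formula in conjunctive normal form.
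\end{corollary}

The solver (Alg.~\ref{al:solve}) never constructs $\Sk$. It translates the input into a system, and deletes blocks until the system is reduced or a contradiction appears.

\emph{Translation.} Let $K_o$ be the least closed set such that $\I(K_o)$ contains all tree constants of the input. Give each term $t$ a polynomial $P_t$ of degree at most one. Variables, constants, sums and complements are translated directly. For an occurrence of $t\odot\tau$, create a block $b$ with fresh variables and $K_b=H(\tau)$, add $b(1)+P_t$ to $F$, and put $P_{t\odot\tau}=b(\tau)$. By \eqref{eq:rel}, each equation says that one or two polynomials of degree at most two vanish. We add these to $F$ for each equation that is not negated. The solutions of the resulting system, restricted to the input variables, are exactly the assignments that satisfy those equations.

\emph{Steps.} There are two ways to delete a block $c$. Both keep its variables and all existing polynomials.
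\begin{itemize}
\item $\texttt{kill}(c)$ adds the variables of $c$ to $F$ and deletes $c$. If $c=o$, it stops with the answer ``unsatisfiable'' instead.
\item $\texttt{merge}(b,c,z)$ requires $c\ne o$, $b\ne c$ and a nonzero $z\in\I(K_b)$. It adds the positions $z*i$, for $0\ne i\in K_c$, to $K_b$. If $b\ne o$, it adds fresh variables for the new positions and the product polynomials that the enlarged block requires. It then adds $c(u)+b(z*u)$ to $F$ for every basis element $u$ of $\I(K_c)$, and deletes $c$.
\end{itemize}
The result of a merge is a system by Lemma~\ref{lm:const}.4.

\begin{algorithm}[t]
\caption{Solving a constraint $\Gamma$ over $\Sk$}\label{al:solve}
\begin{algorithmic}[1]
\State $\Sigma\gets$ the translation of $\Gamma$
\While{$\Sigma$ is not reduced}
  \If{$c(w)\equiv0$ for some block $c$ and $w\ne0$}
    \State $\texttt{kill}(c)$
  \Else
    \State find blocks $b\ne c$ and nonzero $v,w$ with $b(v)\equiv c(w)$
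    \State name them so that $\len(v)\ge\len(w)$, with $c\ne o$ in case of a tie
    \If{$c\ne o$ and $v=z*w$ for some $z$}
      \State $\texttt{merge}(b,c,z)$
    \Else
      \State $\texttt{kill}(c)$
    \EndIf
  \EndIf
\EndWhile
\State \Return ``satisfiable'' iff every negated equation has a polynomial $P\not\equiv0$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:steps}
The following hold for solutions in $\Sk$.
\begin{enumerate}
\item If $P\equiv0$, then $P$ vanishes under every solution.
\item For $c\ne o$, the solutions after \emph{$\texttt{kill}(c)$} are the earlier solutions with $c(1)=0$.
\item The solutions after \emph{$\texttt{merge}(b,c,z)$}, restricted to the earlier variables, are the earlier solutions with $c(1)=b(1)\odot z$.
\item No step of Alg.~\ref{al:solve} loses a solution, and it calls \emph{$\texttt{kill}(o)$} only if there is none.
\end{enumerate}
\end{lemma}

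\noindent\textbf{Proof of Theorem~\ref{thm:ptime}.}
Each iteration deletes a block or stops, so there are $O(n)$ iterations. By Lemma~\ref{lm:steps}, the loop preserves the set of solutions on the original variables, and an early stop is correct. Suppose the loop ends with a reduced system. If all polynomials of some negated equation are $\equiv0$, then every solution violates that negated equation, by Lemma~\ref{lm:steps}.1. Otherwise the solution given by Lemma~\ref{lm:main}.3 satisfies all negated equations at once. So the answer is correct.

Initially $\sum_b|K_b|=O(n)$. This sum never grows, since a merge adds fewer than $|K_c|$ positions and then deletes $c$. Hence there are always $O(n)$ atoms and $O(n^2)$ variables. By Prop.~\ref{prop:cei}, the spaces $\cl(F|_e)$ can be computed in time $n^{O(d)}$. The conditions $c(w)\equiv0$ and $b(v)\equiv c(w)$ are linear in $v$ and $w$, so Gaussian elimination finds a nonzero solution when there is one. Once the first condition has been excluded, a nonzero pair $(v,w)$ satisfying the second has both entries nonzero. All operations on constants take polynomial time by \S\ref{sec:const}. The total time is $n^{O(k)}$.

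For $\mathsf{P}$-hardness, write a Boolean circuit as one equation per gate, with inputs $\circ$ and $\bullet$, and require its output to be $\bullet$. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lm:steps}.}
For claim~1, let $\alpha$ be a solution and $e$ an atom of $D$. Note that $e\,P(\alpha)=e\,(P|_e)(\alpha)$ for every polynomial $P$ of the system. Consider the polynomials $P'$ over $\F$, of degree at most $d$, with $e\,P'(\alpha)=0$. They form a vector space that includes $F|_e$, and by \eqref{eq:eval} it includes $\cl(F|_e)$. So $P\equiv0$ implies $e\,P(\alpha)=0$ for every $e$. Summing over $e$ gives $P(\alpha)=0$.

Claim~2 follows from $0\odot v=0$. For claim~3, take an earlier solution with $c(1)=b(1)\odot z$, and give each new variable $b([i])$ the value $b(1)\odot[i]$. By Lemma~\ref{lm:main}.1, the enlarged block satisfies its condition and its product polynomials vanish. Moreover,
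\[
c(u)=c(1)\odot u=b(1)\odot(z*u)=b(z*u).
\]
Conversely, a solution after the merge satisfies $c(u)=b(1)\odot z\odot u$ for all $u\in\I(K_c)$. This gives $c(1)=b(1)\odot z$ and $c(u)=c(1)\odot u$.

For claim~4, suppose first that $c(w)\equiv0$ with $w\ne0$. Every solution has $c(1)\odot w=0$, and hence $c(1)=0$. Suppose next that $b(v)\equiv c(w)$, so that every solution satisfies
\begin{equation}\label{eq:words}
b(1)\odot v=c(1)\odot w.
\end{equation}
If the algorithm merges, then $v=z*w$, and $z\in\I(K_b)$ by Lemma~\ref{lm:const}.3. Cancelling $w$ in \eqref{eq:words} gives $c(1)=b(1)\odot z$, so no solution is lost.

It remains to show that the algorithm does merge whenever some solution has $c(1)\ne0$. In that case \eqref{eq:words} is an equation between words of the free monoid, so one of $v,w$ is a suffix of the other. The remaining factor lies in $\I$ by Lemma~\ref{lm:main}.2. As $\len(v)\ge\len(w)$, we get $v=z*w$ for some $z$, and $c(1)=b(1)\odot z$. If $c$ were $o$, then $b(1)\odot z=1$ would force $z=1$ and $v=w$, contrary to the rule for ties. So the test for merging succeeds.

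Thus the algorithm kills $c$ only if every solution has $c(1)=0$. Since $o(1)=1$, for $c=o$ this means that there is no solution. \qed

\begin{example}
The equation $x\odot(R,\circ)=y\odot R$ creates blocks $b$ and $c$ with $b(1)\equiv x$, $c(1)\equiv y$ and $b(6)\equiv c(3)$. Since $6=2*3$, the solver merges $c$ into $b$ with $z=2$, and so learns that $y=x\odot L$. The equation $x\odot L=y\odot R$ gives $b(2)\equiv c(3)$ instead. No quotient exists, so $c$ is killed, and then $b$ is killed because $b(2)\equiv0$. The only solution is $x=y=\circ$.
\end{example}

\section{Causes of hardness, and the cost of cross-split}
\label{sec:causes}

Theorem~\ref{thm:ptime} gives up total intersections, replaces $\bowtie$, and multiplies by constants only on the right. In \S\ref{sub:lower} we show that each of these restrictions is needed unless $\mathsf{P}=\mathsf{NP}$. In \S\ref{sub:np} we determine the best complexity that is possible with cross-split.

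\subsection{Lower bounds for arbitrary share algebras}
\label{sub:lower}

An \emph{additive equation} has the form $s=t$ or $s\oplus t=u$, where $s,t,u$ are variables or tree constants. Such equations make sense in every share algebra.

\begin{theorem}\label{thm:lower}
Let $\mathcal{S}$ be a share algebra. Satisfiability in $\mathcal{S}$ of conjunctions of additive equations is:
\begin{enumerate}
\item $\mathsf{NP}$-hard, if $\mathcal{S}$ has cross-split;
\item $\mathsf{coNP}$-hard, if equations $y=L\odot x$ and $y=R\odot x$ are also allowed;
\item $\mathsf{coNP}$-hard, if equations $y=x\odot\tau$ are also allowed and $\tau\odot\tau'=\tau\bowtie\tau'$ holds in $\mathcal{S}$ for all trees $\tau,\tau'$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part~1 we reduce from positive one-in-three satisfiability~\cite{schaefer}. Express each clause as $x\oplus y\oplus z=\bullet$, using one auxiliary variable. A one-in-three assignment gives a solution in $\{\circ,\bullet\}$. Conversely, take a solution in $\mathcal{S}$. By cross-split, if $\circ\ne w\sqsubseteq a\oplus b$, then some $w'$ with $\circ\ne w'\sqsubseteq w$ lies below $a$ or below $b$. Starting from $\bullet$ and treating the clauses in turn, we find a share $w\ne\circ$ that lies below at least one variable of each clause. By disjointness it lies below exactly one. Make $x$ true iff $w\sqsubseteq x$.

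For parts 2 and 3 we reduce from validity of a formula $C_1\vee\dots\vee C_m$, where each $C_j$ is a consistent conjunction of literals over $p_1,\dots,p_n$. We will choose pairwise disjoint trees $w_\sigma\ne\circ$, one for each truth assignment $\sigma$, such that for every such conjunction $C$ the tree
\[
t(C)=\bigoplus_{\sigma\models C}w_\sigma
\]
is defined in $\mathcal{S}$ by $O(n)$ equations.

For part~2, put $a_n=\bullet$. Let $a_{i-1}$ be $L\odot a_i$ if $p_i$ occurs positively in $C$, let it be $R\odot a_i$ if $p_i$ occurs negatively, and let it be their sum otherwise. By \eqref{eq:tree}, $a_0=t(C)$, where the $w_\sigma$ are the $2^n$ leaves at depth $n$.

For part~3, put $a_0=\bullet$ and $a_i=a_{i-1}\odot\tau_i$, where $\tau_i$ is $(L,\circ)$, $(\circ,L)$ or $(L,L)$ in the same three cases. Then $a_n=\tau_1\bowtie\dots\bowtie\tau_n$. Every black leaf in these products has a white sibling, so none is folded. Hence $a_n=t(C)$, where the $w_\sigma$ are the $2^n$ black leaves of the $n$-th power of $(L,L)$.

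In both cases, let $\top$ be the empty conjunction and add the equations
\[
y_0=t(\top),\qquad y_{j-1}\oplus z_j=u_j,\qquad y_j\oplus t(C_j)=u_j\quad(1\le j\le m),\qquad y_m=\circ.
\]
If the formula is valid, there is a solution in trees, with $y_j$ the sum of those $w_\sigma$ for which $\sigma$ falsifies $C_1,\dots,C_j$. Now suppose that $\sigma$ falsifies the formula and that there is a solution in $\mathcal{S}$. We have $w_\sigma\sqsubseteq y_0$. If $w_\sigma\sqsubseteq y_{j-1}$, then $w_\sigma$, $t(C_j)$ and $\overline{u_j}$ are pairwise summable. By (A3),
\[
w_\sigma\perp t(C_j)\oplus\overline{u_j}=\overline{y_j},
\]
so $w_\sigma\sqsubseteq y_j$. By induction $w_\sigma\sqsubseteq\circ$, a contradiction. \qed
\end{proof}

\subsection{An optimal model with cross-split}
\label{sub:np}

If cross-split is required, our construction meets the lower bound of Theorem~\ref{thm:lower}.1 for the whole existential theory. The Boolean and multiplicative parts of the resulting model are each isomorphic to those of tree shares, and only their interaction differs.

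\begin{theorem}\label{thm:np}
There is a share algebra $\Sinf$ with cross-split whose Boolean part is isomorphic to the Boolean algebra $\T$, whose monoid is isomorphic to $(\T,\bowtie)$, and whose existential theory in the language of \S\ref{sub:lang} is $\mathsf{NP}$-complete.
\end{theorem}

\begin{proof}
Repeat the construction without a degree bound. Thus ``$d$-ring'' means a nontrivial Boolean algebra with all levels equal, and $\cl(F)$ is the ideal generated by $F$. Lemmas~\ref{lm:main}--\ref{lm:steps} and the correctness of Alg.~\ref{al:solve} hold with the same proofs. The resulting share algebra is a countable Boolean algebra, so it has cross-split. It is atomless because every nonempty share splits, so it is isomorphic to $\T$. Its monoid is as in Theorem~\ref{thm:model}, and hardness follows from Theorem~\ref{thm:lower}.1.

For the upper bound, guess truth values for the equations that make the formula true, and translate the resulting constraint. Then guess a sequence of kills and merges of blocks other than $o$, without testing the conditions that trigger them. By claims 2 and 3 of Lemma~\ref{lm:steps}, such steps create no solutions. By Lemma~\ref{lm:main}.3, it therefore suffices to certify that the final system is reduced and that each negated equation has a polynomial $P\not\equiv0$. If the constraint is satisfiable, the run of Alg.~\ref{al:solve} provides such a sequence.

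Call $(e,s)$ a \emph{point} if $e$ is an atom of $D$ and $s$ is a $0/1$ assignment under which $F|_e$ vanishes. Every ideal of multilinear polynomials over $\F$ is determined by its zeros. So $P\not\equiv0$ iff $P|_e(s)=1$ for some point $(e,s)$. The system is reduced iff the basis polynomials of any one or two blocks are linearly independent as functions on points, and the independence of $m$ functions is witnessed by $m$ points. Polynomially many points thus form a certificate. \qed
\end{proof}

\section{Future work and conclusion}
\label{sec:conclude}

Disjoint shares need not be harder than rational shares, up to polynomial time, for conjunctions of literals over addition and right multiplication by constants. The models $\Sk$ achieve this while keeping the multiplicative laws (M1)--(M3) and any chosen finite set of universal Boolean laws of tree shares. A program logic whose soundness uses only these laws can adopt $\Sk$, and a positive answer from the solver then means that suitable shares exist. A logic that relies on cross-split faces $\mathsf{NP}$-hardness in every share algebra, and $\Sinf$ shows that its existential constraints need be no harder.

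Our upper bounds concern the new models and do not apply to tree shares with $\bowtie$. We have not implemented the solver, and its exponent is large even for $k=2$, so a practical procedure needs further work. We do not know the complexity of entailments over $\Sk$ with arbitrary existential conclusions, or whether the first-order theories of $\Sk$ and $\Sinf$ in our language are decidable. Finally, the two $\mathsf{coNP}$ lower bounds use axiom (A3). It would be interesting to know whether dropping it permits a disjoint model in which multiplication by constants on both sides is tractable.

\begin{thebibliography}{99}

\bibitem{ackermann}
W.~Ackermann. Die Widerspruchsfreiheit der allgemeinen Mengenlehre. \emph{Mathematische Annalen} 114, 1937.

\bibitem{barto}
L.~Barto. Promises make finite (constraint satisfaction) problems infinitary. In \emph{LICS}, 2019.

\bibitem{bornat}
R.~Bornat, C.~Calcagno, P.~O'Hearn, and M.~Parkinson. Permission accounting in separation logic. In \emph{POPL}, 2005.

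\bibitem{boyland}
J.~Boyland. Checking interference with fractional permissions. In \emph{SAS}, 2003.

\bibitem{bg}
J.~Brakensiek and V.~Guruswami. An algorithmic blend of LPs and ring equations for promise CSPs. In \emph{SODA}, 2019.

\bibitem{brotherston}
J.~Brotherston, D.~Costa, A.~Hobor, and J.~Wickerson. Reasoning over permissions regions in concurrent separation logic. In \emph{CAV}, 2020.

\bibitem{cei}
M.~Clegg, J.~Edmonds, and R.~Impagliazzo. Using the Groebner basis algorithm to find proofs of unsatisfiability. In \emph{STOC}, 1996.

\bibitem{dardinier}
T.~Dardinier, P.~M\"uller, and A.~J. Summers. Fractional resources in unbounded separation logic. In \emph{OOPSLA}, 2022.

\bibitem{dawarshah}
A.~Dawar and N.~Shah. Complexity of satisfiability in Kochen--Specker partial Boolean algebras. arXiv:2602.24164, 2026.

\bibitem{dockins}
R.~Dockins, A.~Hobor, and A.~W. Appel. A fresh look at separation algebras and share accounting. In \emph{APLAS}, 2009.

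\bibitem{hirsch}
R.~Hirsch and B.~McLean. Disjoint-union partial algebras. \emph{Logical Methods in Computer Science} 13(2), 2017. arXiv:1612.00252.

\bibitem{lgh}
X.-B. Le, C.~Gherghina, and A.~Hobor. Decision procedures over sophisticated fractional permissions. In \emph{APLAS}, 2012.

\bibitem{lehobor}
X.-B. Le and A.~Hobor. Logical reasoning for disjoint permissions. In \emph{ESOP}, 2018.

\bibitem{lhl16}
X.-B. Le, A.~Hobor, and A.~W. Lin. Decidability and complexity of tree share formulas. In \emph{FSTTCS}, 2016.

\bibitem{lhl}
X.-B. Le, A.~Hobor, and A.~W. Lin. Complexity analysis of tree share structure. In \emph{APLAS}, 2018. arXiv:2010.02340.

\bibitem{certified}
X.-B. Le, T.-T. Nguyen, W.-N. Chin, and A.~Hobor. A certified decision procedure for tree shares. In \emph{ICFEM}, 2017.

\bibitem{mp}
M.~Matou\v{s}ek and P.~Pt\'ak. Orthocomplemented posets with a symmetric difference. \emph{Order} 26, 2009.

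\bibitem{parkinson}
M.~Parkinson. \emph{Local Reasoning for Java}. PhD thesis, University of Cambridge, 2005.

\bibitem{schaefer}
T.~J. Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.

\bibitem{terauchi}
T.~Terauchi. Checking race freedom via linear programming. In \emph{PLDI}, 2008.

\bibitem{wilce}
A.~Wilce. Compact orthoalgebras. arXiv:quant-ph/0405180, 2004.

\end{thebibliography}

\end{document}
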